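# NONLINEAR PROGRAMS WITH PARTIALLY BOUNDED JACOBIANS

Claude

*Autonomous unpublished manuscript*

## CHAPTER I

## INTRODUCTION

### I-1. The Complementarity Problem

Given a continuously differentiable mapping $W:R^N\to R^N$, the *nonlinear complementarity problem* asks for a vector $z$ such that

(1) $\qquad z\ge 0,\qquad W(z)\ge 0,\qquad z\cdot W(z)=0.$

It is *infeasible* if the two inequalities have no common solution.

Write $\mathcal N=\{1,\dots,N\}$. For $T\subseteq\mathcal N$, let $D_T(z)$ be the principal minor of the Jacobian matrix of $W$ formed from the rows and columns in $T$. We put $D_\emptyset=1$. Cottle [2, V-(9)], [3] proved that (1) has a solution when the Jacobian is *positively bounded*, that is, when for some $\delta\in(0,1)$

(2) $\qquad \delta\le D_T(z)\le\delta^{-1}\qquad$ for all $z\in R^N$ and all nonempty $T\subseteq\mathcal N$.

This hypothesis consists of $2^N-1$ lower bounds and $2^N-1$ upper bounds. The upper bounds were introduced so that the lower bounds would survive principal pivoting. The example given for this purpose in [2, V-1] has the solution $z=0$, so it does not decide whether they are needed for existence. We ask how many of them are.

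(3) **Definition.** A family $\mathcal U$ of nonempty subsets of $\mathcal N$ is *sufficient* if (1) has a solution whenever $W$ satisfies, for some $\delta\in(0,1)$, all the lower bounds in (2) and the upper bounds with $T\in\mathcal U$. The least size of a sufficient family is denoted $u(N)$.

### I-2. Results Presented in This Report

The main result, IV-(1), is an example. Let $N\ge2$, let $0<\delta<1$, and let $S\subseteq\mathcal N$ have at least two elements. We construct a $C^\infty$ mapping for which (1) is infeasible, although it satisfies every inequality in (2) except $N$ of the upper bounds. The exceptions belong to the sets which differ from $S$ in exactly one element. The number $\delta$ may be as near to 1 as we please, and at any given point at most one inequality fails.

It follows that exponentially many upper bounds must be kept. In fact, we obtain the exact asymptotic count

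(4) $\qquad u(N)=(1+o(1))\,2^N/N\qquad(N\to\infty).$

A much simpler example, IV-(3), shows that none of the lower bounds can be weakened to positivity.

Cottle's theorem has been extended in several ways. Megiddo and Kojima [10] characterized the mappings for which (1) remains uniquely solvable after the addition of any constant vector, and they gave a new proof that Cottle's condition is sufficient. Kojima and Saigal [9] obtained a unique solution from positive principal minors and a condition at infinity. For systems of equations, the ratio condition of Fujisawa and Kuh [4] requires only lower bounds on the quotients of consecutive leading principal minors. We know of no earlier lower bound for $u(N)$ which grows with $N$.

Chapter II contains the sufficiency half of (4). It uses known tools: Cottle's pivot operation, applied along chains as in the ratio condition, and the solvability of (1) when all principal subsystems are solvable (compare Habetler and Kostreva [7]). The families to which these tools apply are the connected dominating sets of the $N$-cube. Their least size was found asymptotically by Griggs [6], building on the covering codes of Kabatyanskii and Panchenko [8].

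The new construction occupies Chapter III. In Chapter IV it is moved to an arbitrary set $S$ by pivoting, and (4) is deduced.

### I-3. Notations and Terminology

Vector inequalities are read componentwise, and $\Delta$ denotes symmetric difference. Two subsets $T,T'$ of $\mathcal N$ are *adjacent* if $|T\Delta T'|=1$. The resulting graph is the cube $Q_N$. A *connected dominating set* is a family of vertices which induces a connected subgraph and contains a neighbor of every vertex outside it. Its least possible size is $\gamma_c(Q_N)$.

For $T\subseteq\mathcal N$, let $\pi_T(z)$ be the vector whose $i$-th component is $W_i(z)$ if $i\in T$ and $z_i$ otherwise. The Jacobian determinant of $\pi_T$ is $D_T$.

We shall use the theorem of Gale and Nikaido [5] in the following form, given by Moré and Rheinboldt [11].

(5) **Theorem.** Let $W:R^N\to R^N$ be continuously differentiable, with all $D_T$ positive everywhere. If $z\ne z'$, then $(z_i-z_i')(W_i(z)-W_i(z'))>0$ for some $i$.

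For such a mapping, every $\pi_T$ is one-to-one. We call $T$ *regular* if $\pi_T$ is also onto, in which case it is a diffeomorphism of $R^N$. The empty set is always regular.

Statements and formulas share one numbering in each chapter. Thus II-(3) means item (3) of Chapter II.

## CHAPTER II

## SUFFICIENT FAMILIES OF BOUNDS

### II-1. Principal Pivoting

Throughout this chapter, $W$ is continuously differentiable and all its principal minors are positive on $R^N$. The first two lemmas express the pivot operation of [2, IV-3] in our notation.

(1) **Lemma.** Let $T$ be regular and let $T'$ be adjacent to $T$. If $D_{T'}\ge cD_T$ on $R^N$ for some constant $c>0$, then $T'$ is regular.

*Proof.* Let $T\Delta T'=\{i\}$. The mapping $\pi_{T'}\circ\pi_T^{-1}$ changes only the $i$-th coordinate. The derivative of its $i$-th component with respect to the $i$-th variable is therefore its Jacobian determinant, which is at least $c$. Hence it maps each line parallel to the $i$-th axis onto itself, and $\pi_{T'}$ is onto. ∎

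(2) **Lemma.** Let $E$ be regular, and put $\tilde W=\pi_{\mathcal N-E}\circ\pi_E^{-1}$. The problem I-(1) is feasible for $\tilde W$ if, and only if, it is feasible for $W$. The principal minors of $\tilde W$ are given by

(3) $\qquad \tilde D_T(\pi_E(z))=D_{T\Delta E}(z)/D_E(z).$

*Proof.* Let $y=\pi_E(z)$. The pair $(y_i,\tilde W_i(y))$ equals $(W_i(z),z_i)$ for $i\in E$, and $(z_i,W_i(z))$ for $i\notin E$. This proves the first assertion. It also shows that $\tilde\pi_T\circ\pi_E=\pi_{T\Delta E}$, and the chain rule gives (3). ∎

### II-2. An Existence Theorem

The next lemma is essentially known [7]. We prove it by the counting argument familiar from orientations of the cube [12], [13].

(4) **Lemma.** If every subset of $\mathcal N$ is regular, then I-(1) has exactly one solution.

*Proof.* Put $z^T=\pi_T^{-1}(0)$ and $w^T=W(z^T)$. Then $w_i^T=0$ for $i\in T$, and $z_i^T=0$ for $i\notin T$. Define
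$$\sigma(T)=\{i\in T: z_i^T\le0\}\cup\{i\notin T: w_i^T<0\}.$$

We show that $\sigma$ is one-to-one. Let $T\ne T'$. If $z^T=z^{T'}$, choose $i\in T\Delta T'$, say $i\in T-T'$. Both $z_i$ and $w_i$ vanish at this common point, so $i\in\sigma(T)-\sigma(T')$.

If $z^T\ne z^{T'}$, take the index $i$ supplied by I-(5). It must lie in $T\Delta T'$, say in $T-T'$, and then $z_i^Tw_i^{T'}<0$. Hence $i$ belongs to exactly one of $\sigma(T)$ and $\sigma(T')$.

Thus $\sigma$ permutes the subsets of $\mathcal N$. Some $T$ has $\sigma(T)=\emptyset$, and $z^T$ solves I-(1). Uniqueness follows from I-(5). ∎

(5) **Theorem.** If $\mathcal U\cup\{\emptyset\}$ is a connected dominating set of $Q_N$, then $\mathcal U$ is sufficient.

*Proof.* Assume the bounds in I-(3). For $T\in\mathcal U\cup\{\emptyset\}$ and any $T'$, we have $D_{T'}\ge\delta^2D_T$. By (1) and connectedness, regularity spreads from $\emptyset$ to every member of $\mathcal U$. By (1) and domination, it then reaches every other subset. Now apply (4). ∎

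## CHAPTER III

## AN INFEASIBLE PROGRAM

### III-1. The Construction

This chapter proves the following statement.

(1) **Theorem.** Let $N\ge2$ and $0<\delta<1$. There is a $C^\infty$ mapping $W:R^N\to R^N$ such that at every $z\in R^N$:

(i) $\delta\le D_T(z)\le1$ whenever $|T|\ne N-1$;

(ii) the principal minors of order $N-1$ are at least $\delta$, and at most one of them exceeds 1;

(iii) some component of $W(z)$ is negative.

Choose $\lambda\ge4$ with $4N\lambda^{-N}\le1-\delta$, and set

(2) $\qquad a_n=\lambda^n,\quad b_n=a_n+2^{-n}\quad(n\ge0),\qquad c_n=a_n-b_{n-N}\quad(n\ge N).$

Then $a_n<b_n<a_{n+1}$ and $\lambda^n/2\le c_n\le\lambda^n$.

Fix a $C^\infty$ function $\theta$ with $0\le\theta'\le2$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $n\ge0$, put
$$\theta_n(t)=\theta\big(2^n(t-a_n)\big),\qquad \phi_n(t)=\theta\big((t-b_n)/c_{n+N}\big).$$
Thus $\theta_n$ rises from 0 to 1 on the short interval $[a_n,b_n]$, while $\phi_n$ does so on the long interval $[b_n,a_{n+N}]$.

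Subscripts which name coordinates are read modulo $N$, so that $z_{n+N}=z_n$. The sign $\equiv$ means congruence modulo $N$. For each integer $n\ge N$, define three functions of $z$:

(3)
$$\begin{aligned}
x_n&=z_{n-1}-c_{n+N-1}\,\theta_{n+N-2}(z_{n-2}),\\
s_n&=\theta_{n-1}(x_n),\\
\tau_n&=s_n+(1-s_n)\,\phi_n(z_n).
\end{aligned}$$

Note that $0\le\tau_n\le1$, and that $\tau_n=1$ if either $s_n=1$ or $\phi_n(z_n)=1$. Our mapping is

(4)
$$W_k(z)=z_k-a_N-\sum_{n\ge N,\ n\equiv k}c_n\tau_n,\qquad k\in\mathcal N.$$

The idea is to make the coordinates advance in turn. As $z_{n-1}$ crosses its short interval, $W_n$ drops by $c_n$. Making up this loss brings $z_n$ to its own next short interval, and the process repeats. The function $\phi_n$ slowly removes the effect of an old crossing, which will keep the minors of low order bounded. The shift in $x_n$ will cancel the one large negative term in the determinant.

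We record two consequences of the definitions. Since $z_{n-1}-c_{n+N-1}\le x_n\le z_{n-1}$, we have

(5) $\qquad s_n=0$ if $z_{n-1}\le a_{n-1}$, $\qquad s_n=1$ if $z_{n-1}\ge a_{n+N-1}$,

and in either case $\theta_{n-1}'(x_n)=0$. Also,

(6) $\qquad x_n=z_{n-1}$ if $z_{n-2}\le a_{n+N-2}$.

On a bounded set, both $s_n$ and $\phi_n(z_n)$ vanish for all large $n$. The sums in (4) are therefore locally finite, and $W$ is $C^\infty$.

### III-2. The Principal Minors

Fix $z\in R^N$. For $n\ge N$, define the nonnegative numbers
$$A_n=c_n\big(1-\phi_n(z_n)\big)\theta_{n-1}'(x_n),\qquad B_n=c_{n+N-1}\,\theta_{n+N-2}'(z_{n-2}).$$
Differentiation of (4) gives

(7) $\qquad dW_k=g_k\,dz_k-\alpha_k\,dz_{k-1}+\beta_k\,dz_{k-2},$

where
$$g_k=1-\sum c_n(1-s_n)\phi_n'(z_k),\qquad \alpha_k=\sum A_n,\qquad \beta_k=\sum A_nB_n.$$
Each sum is over $n\ge N$ with $n\equiv k$. The subscripts of $g$, $\alpha$, and $\beta$ are read modulo $N$.

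The intervals $(b_n,a_{n+N})$ with $n\equiv k$ are disjoint. Hence the sum in $g_k$ has at most one nonzero term, and that term lies between 0 and $2c_n/c_{n+N}\le4\lambda^{-N}$. Writing $G_T=\prod_{k\in T}g_k$, we obtain

(8) $\qquad \delta\le1-4N\lambda^{-N}\le G_T\le1\qquad$ for all $T\subseteq\mathcal N$.

The numbers $\alpha_k$ and $\beta_k$ can be very large, so we must find which of them can be nonzero together. Define the *level* $\ell_k$ of coordinate $k$ as the largest integer $n\ge0$ with $n\equiv k$ and $a_n\le z_k$. If there is none, put $\ell_k=-\infty$.

(9) **Lemma.**

(a) If $\alpha_k\ne0$, then $\ell_{k-1}$ is finite, the only nonzero term of $\alpha_k$ is $A_n$ with $n=\ell_{k-1}+1$, and $\ell_k\le\ell_{k-1}+1$.

(b) If $\beta_k\ne0$, then $\alpha_k\ne0$ and $\ell_{k-2}=\ell_{k-1}+N-1$. Consequently $\ell_k\le\ell_{k-2}+2-N$.

*Proof.* Suppose $A_n\ne0$ with $n\equiv k$. By the observation following (5), $a_{n-1}<z_{k-1}<a_{n+N-1}$, so $\ell_{k-1}=n-1$. Since $\phi_n(z_k)\ne1$, we have $z_k<a_{n+N}$, so $\ell_k\le n$. This proves (a).

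If also $B_n\ne0$, then $a_{n+N-2}<z_{k-2}<b_{n+N-2}$, so $\ell_{k-2}=n+N-2$. This proves (b). ∎

Now put
$$H=\prod_{k\in\mathcal N}\alpha_k,\qquad P_i=\beta_{i+1}\prod_{k\in\mathcal N,\ k\not\equiv i,\,i+1}\alpha_k\qquad(i\in\mathcal N).$$
These products are nonnegative.

(10) **Lemma.** The principal minors of $W$ are
$$\begin{aligned}
D_T&=G_T &&(|T|\le N-2),\\
D_{\mathcal N-\{i\}}&=G_{\mathcal N-\{i\}}+P_i&&(i\in\mathcal N),\\
D_{\mathcal N}&=G_{\mathcal N}-H+\sum_{i\in\mathcal N}g_iP_i.
\end{aligned}$$

*Proof.* If $N=2$, the Jacobian matrix is
$$\begin{pmatrix}g_1+\beta_1&-\alpha_1\\-\alpha_2&g_2+\beta_2\end{pmatrix},$$
with $P_1=\beta_2$ and $P_2=\beta_1$. By (9b), $\beta_1\ne0$ implies $\ell_1=\ell_2+1$, whereas $\beta_2\ne0$ implies $\ell_2=\ell_1+1$. Thus $\beta_1\beta_2=0$, and the formulas follow.

Let $N\ge3$. The diagonal entries of the Jacobian matrix are then the $g_k$. Represent its nonzero off-diagonal entries by a directed graph on $\mathcal N$, with a *short arc* $k-1\to k$ when $\alpha_k\ne0$ and a *long arc* $k-2\to k$ when $\beta_k\ne0$.

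Consider a simple directed cycle with $p$ short arcs and $r$ long arcs. Then $p+r\le N$, and $p+2r=\nu N$ for some integer $\nu\ge1$. Each vertex of the cycle is the tail of an arc, so its level is finite by (9). Adding the inequalities of (9) around the cycle gives
$$0\le p+(2-N)r=(\nu-r)N.$$
Hence $r\le\nu$, and $\nu N=(p+r)+r\le N+\nu$. Since $N\ge3$, this forces $\nu=1$ and $r\le1$.

There are thus only two kinds of cycle. The first consists of all $N$ short arcs. The product of its entries, multiplied by its sign as a permutation, is
$$(-1)^{N-1}(-1)^NH=-H.$$
The second omits one vertex $i$ and consists of the long arc $i-1\to i+1$ and $N-2$ short arcs. Its signed product is
$$(-1)^{N-2}(-1)^{N-2}P_i=P_i.$$
No two cycles are vertex-disjoint, because $2(N-1)>N$. The formulas now follow from the expansion of each minor over permutations. ∎

(11) **Lemma.** At most one of the $P_i$ is nonzero, and $\sum_i g_iP_i=H$.

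*Proof.* For $m\ge N$, say that $z$ is *at stage $m$* if
$$\ell_j=j\qquad\text{for } m-N\le j\le m-1.$$
A point has at most one stage, since $m-1$ must be its largest level.

Suppose $H\ne0$. By (9a), all levels are finite and $\ell_{j-1}\ge\ell_j-1$ for every $j$. Let $m-1$ be the largest level, so that $\ell_{m-1}=m-1$. Descending from this coordinate gives $\ell_j\ge j$ for $m-N\le j\le m-1$. As $\ell_j\equiv j$ and $\ell_j\le m-1<j+N$, equality holds. Thus $z$ is at stage $m$.

Suppose $P_i\ne0$. By (9b), $\ell_{i-1}=\ell_i+N-1$. Moreover, $\alpha_k\ne0$ for every $k\not\equiv i$. Hence the level rises by at most 1 at each of the $N-1$ steps $i\to i+1\to\cdots\to i-1$, and it must rise by exactly 1 each time. Thus $z$ is at stage $\ell_i+N$, which is congruent to $i$. In particular, at most one $P_i$ is nonzero.

If $z$ has no stage, it follows that $H$ and all the $P_i$ vanish. Assume therefore that $z$ is at stage $m$, and let $i\equiv m$. It remains to prove that $g_i=1$ and $P_i=H$. The definition of stage gives
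$$a_{m-N}\le z_m<a_m,\qquad z_{m-1}\ge a_{m-1},\qquad z_{m-2}<a_{m+N-2}.$$

In the sum defining $g_i$, the factor $\phi_n'(z_i)$ can be nonzero only for $n=m-N$. If this index occurs in the sum, then $s_{m-N}=1$ by (5). Hence $g_i=1$.

By (9a), $\alpha_i=A_m$. Here $\phi_m(z_m)=0$, and $x_m=z_{m-1}$ by (6). Therefore
$$\alpha_i=c_m\,\theta_{m-1}'(z_{m-1}).$$
If $\alpha_{i+1}\ne0$, its only nonzero term has index $n=m-N+1$, and for this index
$$B_n=c_m\,\theta_{m-1}'(z_{m-1})=\alpha_i.$$
Thus $\beta_{i+1}=\alpha_i\alpha_{i+1}$. The same equation holds when $\alpha_{i+1}=0$, since both sides then vanish. It gives $P_i=H$. ∎

By (10) and (11), $D_T=G_T$ whenever $|T|\ne N-1$. Together with (8), these lemmas prove parts (i) and (ii) of (1).

### III-3. Infeasibility

(12) **Lemma.** For $m\ge2N$, define $y\in R^N$ by
$$y_j=b_j\quad(m-N<j<m),\qquad y_m=a_m.$$
Then $W(y)<0$.

*Proof.* Fix $j$ with $m-N<j\le m$. We claim that, at the point $y$, we have $\tau_n=1$ for all $n\equiv j$ with $N\le n\le j$. There are three cases.

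- If $n\le j-N$, then $y_j\ge a_j\ge a_{n+N}$, so $\phi_n(y_j)=1$.
- If $n=j=m-N+1$, then $y_{j-1}=y_m=a_{j+N-1}$, so $s_j=1$ by (5).
- If $n=j\ge m-N+2$, then every coordinate of $y$ is at most $a_m\le a_{j+N-2}$. By (6), $x_j=y_{j-1}=b_{j-1}$, so again $s_j=1$.

Since $c_n=b_n-b_{n-N}-2^{-n}$, the sum of the $c_n$ over these indices telescopes and is at least $b_j-b_{N-1}-1$. The remaining terms of the sum in (4) are nonnegative, and $y_j\le b_j$. Hence
$$W_j(y)\le b_{N-1}+1-a_N\le\lambda^{N-1}+2-\lambda^N<0.\qquad∎$$

Suppose now that $W(z)\ge0$ for some $z\in R^N$. For large $m$, the point in (12) satisfies $y>z$ and $W(y)<W(z)$. All principal minors of $W$ are positive by (i) and (ii), so this contradicts I-(5). Part (iii) follows, and the proof of (1) is complete.

## CHAPTER IV

## THE NUMBER OF BOUNDS REQUIRED

### IV-1. The Main Theorem

(1) **Theorem.** Let $0<\delta<1$, and let $S\subseteq\mathcal N$ with $|S|\ge2$. There is a $C^\infty$ mapping of $R^N$ into itself for which I-(1) is infeasible and whose principal minors have these properties on all of $R^N$:

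(i) $D_T\ge\delta$ for every $T$;

(ii) $D_T\le\delta^{-1}$ for every $T$ not adjacent to $S$;

(iii) at each point, at most one principal minor exceeds $\delta^{-1}$.

*Proof.* Take $W$ from III-(1), and let $E=\mathcal N-S$. Every subset of $E$ has at most $N-2$ elements, so its minor lies in $[\delta,1]$. Applying II-(1) along an increasing chain from $\emptyset$ to $E$, we find that $E$ is regular.

The mapping $\tilde W$ of II-(2) is then $C^\infty$, and its complementarity problem is infeasible. Its minors are $D_{T\Delta E}/D_E$, where the denominator lies in $[\delta,1]$. The complement of $T\Delta E$ is $T\Delta S$. Therefore $|T\Delta E|=N-1$ exactly when $T$ is adjacent to $S$, and the three assertions follow from III-(1). ∎

(2) **Remark.** The mapping can be taken real-analytic. Apply (1) with some $\delta'\in(\delta,1)$ and subtract 1 from each component. By Whitney's theorem [14], a $C^1$ mapping on $R^N$ can be approximated by an analytic one, together with its first derivatives, within any prescribed positive continuous tolerance. A sufficiently small tolerance preserves infeasibility and gives (i)–(iii) for $\delta$.

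It cannot be taken polynomial. A one-to-one polynomial mapping of $R^N$ into itself is onto [1], so II-(4) would apply.

The corresponding statement for lower bounds is an easy extension of the one-dimensional example in [2, V-1].

(3) **Theorem.** For every nonempty $S\subseteq\mathcal N$, there is a $C^\infty$ mapping for which I-(1) is infeasible, $0<D_S\le1$, and $D_T=1$ identically for all $T\ne S$.

*Proof.* Let $h(t)=\arctan t-2$, and define
$$W_1=z_1-z_N+h(z_N),\qquad W_k=z_k-z_{k-1}\quad(2\le k\le N).$$
The components sum to $h(z_N)<0$, so the problem is infeasible. All proper principal minors equal 1, and $D_{\mathcal N}=h'(z_N)\in(0,1]$. By II-(1), every proper subset is regular. Apply II-(2) with $E=\mathcal N-S$. ∎

### IV-2. An Application of the Main Theorem

We need one result from graph theory [6, Theorem 1.2].

(4) **Theorem (Griggs).** As $N\to\infty$, $\ \gamma_c(Q_N)=(1+o(1))\,2^N/N$.

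(5) **Theorem.** If $\mathcal U$ is sufficient, then every nonempty subset of $\mathcal N$ is adjacent to a member of $\mathcal U\cup\{\emptyset\}$. For every $N\ge2$,
$$\frac{2^N-1}{N}-1\ \le\ u(N)\ \le\ \gamma_c(Q_N)-1.$$
Consequently $u(N)=(1+o(1))\,2^N/N$.

*Proof.* Singletons are adjacent to $\emptyset$. If a set $S$ with $|S|\ge2$ had no neighbor in $\mathcal U$, the mapping in (1) would satisfy all the bounds required in I-(3) while its problem had no solution. This proves the first assertion. Each vertex of $Q_N$ has $N$ neighbors, so $N(|\mathcal U|+1)\ge2^N-1$.

For the other inequality, take a smallest connected dominating set. The maps $T\mapsto T\Delta E$ are automorphisms of $Q_N$, so we may assume that it contains $\emptyset$. Its other members form a sufficient family by II-(5). The asymptotic formula now follows from (4). ∎

Because (1) holds for every $\delta\in(0,1)$, the same estimates hold if $\delta$ is prescribed in advance, however close to 1.

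The results also show that order $N-1$ cannot be passed over. By II-(5), the upper bound on the full determinant can always be dropped from Cottle's hypothesis. By III-(1), for $N\ge2$ the upper bounds of order $N-1$ cannot all be dropped, even if those of every other order are kept.

We have not characterized the sufficient families individually. Theorem II-(5) assumes connectedness, which is absent from the necessary condition in (5), and we do not know whether the converse of II-(5) holds. The difference does not affect the leading term of $u(N)$.
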